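# Decentralized Stability Certificate for Power Systems Based on Overlapping Windows, with a Converse and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized stability conditions based on gain, phase, and projected Davis–Wielandt (DW) shells can reject power systems that are robustly stable. This paper extends the condition of Huang et al. (2025) to a test on overlapping groups of buses, called windows. With one bus per window, the test covers all three alternatives of that condition. With larger windows it has a converse. On a network of maximum degree $d$ with no $K_h$ minor, windows of electrical diameter $O(d\log h/\eta)$ certify every system with stability margin $\eta$, independently of the number of buses. The converter admittances and the network admittance and impedance must be proper and stable, but the network need not be constant or positive definite. The order $\log h/\eta$ is optimal among tests with fixed local rules, already for $d=3$. We also compare with the best such test on each connected constant network of Kronecker form. The margin required by our test is optimal within a factor $\sqrt2$ if the devices have sufficiently many channels. On Laplacian networks, a weaker quadratic comparison holds for any number of channels.

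## 1. Introduction

A converter-dominated grid contains many devices whose controls come from different vendors. Assembling and repeatedly analyzing the complete model is difficult, so one would like to certify small-signal stability through local checks. Such checks are most useful when one also knows which stable systems they can miss.

Huang et al. (2024) gave decentralized gain and phase conditions. Building on DW shell separation (Lestas, 2012; Zhang et al., 2025), Huang et al. (2025, Theorem 4.7) added an $x$-$z$ graph condition for constant positive definite networks. Later work uses scaled relative graphs (Baron-Prada et al., 2026) and richer multipliers (Liu et al., 2026; Hallinan and Lestas, 2026; Gorbunov et al., 2026). Other work treats grid-forming units separately (Cifelli and Anta, 2026; Luo et al., 2026) or applies small-gain arguments to clusters (Rathnayake and Geng, 2026). Peng and Liu (2026) showed that some conservatism is forced by the information a certificate receives. However, to our knowledge, none of these works guarantees that every system with a given margin passes tests whose range is independent of the system size.

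This paper provides such a guarantee for bounded-degree networks that exclude a fixed minor, including radial and planar ones. Theorem 4.4 gives a window condition that contains the theorem of Huang et al. (2025), allows dynamic networks, and has a quantitative converse. Theorem 4.8 compares it with all tests having fixed local rules, separately for each connected constant network of Kronecker form. Theorem 4.9 shows that the window diameter has the optimal order at degree three.

Our starting point is borrowed from spectral theory, where the smallest singular value of an operator is estimated from local column sections and a commutator. Errors inversely proportional to the window diameter are known for banded matrices, Euclidean point sets, abelian groups, and doubling spaces (Chandler-Wilde et al., 2023, 2026; Hege et al., 2024; Wittig, 2026). The related localization of operator norms fails on expanders (Chen et al., 2008) and is qualitatively characterized by slowly varying partitions of unity (Sako, 2014). We add the link to DW shell separation, the bound in electrical distance for minor-free networks, which need not be doubling, and quantitative lower bounds against arbitrary local stability rules.

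## 2. Preliminaries

For a possibly rectangular matrix $A$, let $\underline\sigma(A)=\min_{\|u\|=1}\|Au\|$. The **DW shell** of a square matrix is
$$DW(A)=\{(u^*Au,\|Au\|^2):\|u\|=1\}.$$
We write its points as $(x+jy,z)$, so that $z\ge x^2+y^2$. Its projections to the $x$-$y$ and $x$-$z$ planes are the **numerical range** $W(A)$ and the **$x$-$z$ graph** $P(A)$. The set $\overline{\mathbb C}_+$ is the closed right half-plane including $\infty$. Logarithms are to base 2.

We use the following known facts.

a) For Hermitian $A_1,A_2$, the set $\{(u^*A_1u,u^*A_2u):\|u\|=1\}$ is compact and convex (Toeplitz–Hausdorff).

b) Nonzero vectors in an inner product space satisfy (Dunkl and Williams, 1964)
$$\Big\|\frac{p}{\|p\|}-\frac{q}{\|q\|}\Big\|\le\frac{2\|p-q\|}{\|p\|+\|q\|}.$$

c) There is an absolute constant $C_0$ with the following property (Conroy and Filtser, 2025, Theorem 2). Take a graph with positive edge lengths and no $K_h$ minor, $h\ge3$, and take $D>0$. There is a random partition of the vertices into sets of diameter at most $D$ such that each ball of radius $D/(C_0\log h)$ lies in a single part with probability at least $1/2$. Distances are measured in the whole graph.

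d) For each $g\ge3$ there is a 3-regular graph with girth at least $g$ and fewer than $2^{g+1}$ vertices (Erdős and Sachs, 1963).

e) The adjacency matrix of a forest of maximum degree at most three has norm at most $2\sqrt2$.

## 3. Modeling of Multi-Converter Systems

Consider $N$ buses with $m$ channels each, where $m=2$ for $dq$ models. The converters have admittance $G=\operatorname{diag}(G_1,\dots,G_N)$. The network has impedance $H$ and admittance $Y=H^{-1}$. Throughout, we assume
$$G,\ H,\ Y\in\mathcal{RH}_\infty .\tag{1}$$

For a common R/X ratio, the scaled model of Huang et al. (2025) has $Y=L\otimes I_2$, where $L\succ0$ has nonpositive off-diagonal entries. Assumption (1) also covers grounded networks with unequal ratios $\epsilon_e>0$. After the same scaling with a reference ratio $\epsilon>0$, the two sequence components of $Y$ are
$$(p+\epsilon)\sum_e\frac{L_e}{p+\epsilon_e},\qquad p=s/\omega_0\pm j,$$
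where $L_e\succeq0$ and $\sum_eL_e\succ0$. The sum has positive definite Hermitian part for $\Re p\ge0$, and the whole expression tends to $\sum_eL_e$ at infinity.

Define the **stability margin**
$$\eta=\min_{s\in\overline{\mathbb C}_+}\underline\sigma\big(Y(s)+G(s)\big).$$
Since $(Y+G)^{-1}=(I+HG)^{-1}H$, the feedback system $G\#H$ is stable if and only if $\eta>0$. In that case $1/\eta$ is the $\mathcal H_\infty$ gain from injected currents to voltages. Stability follows if $Y(s)+\tau G(s)$ is nonsingular for all $(s,\tau)$ in either of the sets
$$\Omega_{\rm hp}=\overline{\mathbb C}_+\times\{1\},\qquad \Omega_{\rm ax}=\{j\omega:\omega\in[0,\infty]\}\times(0,1].$$
For $\Omega_{\rm ax}$, this is the usual homotopy form of the argument principle.

The **network graph** joins buses $i\ne k$ when $b_{ik}:=\max(\|Y_{ik}\|_\infty,\|Y_{ki}\|_\infty)>0$. We set $b_{ii}=0$ and denote the maximum degree by $d$. Giving line $ik$ the length $1/b_{ik}$ defines the **electrical distance**. For inductive lines and unit capacity ratios, this length is the line reactance. To preserve sparsity, buses without converters may be retained with $G_i=0$, and $\eta$ then refers to that model.

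For constant $Y\succ0$, Theorem 4.7 of Huang et al. (2025) requires one of the following at each frequency:

- **Gain:** $\|G_i(j\omega)\|<\underline\sigma(Y)$ for all $i$.
- **Phase:** all $W(G_i(j\omega))$ lie in one sector $\{re^{j\phi}:r>0,\ \phi_-\le\phi\le\phi_+\}$ with $-\pi<\phi_-\le\phi_+<\pi$ and $\phi_+-\phi_-<\pi$.
- **$x$-$z$ graph:** $P(G_i(j\omega))\cap P(-Y/\tau)=\varnothing$ for all $i$ and $\tau\in(0,1]$.

That paper also gives the centralized **DW shell** condition $DW(G(j\omega))\cap DW(-Y/\tau)=\varnothing$ for all $\tau\in(0,1]$. We always include $\omega=\infty$. Some condition there is needed, as $H=1$, $G=-s/(s+1)$ shows.

## 4. Window Stability Conditions

We first introduce window separation and relate it to DW shells. We then prove the stability condition and its converse, and finally study the limits of local tests.

### 4.1 Window Separation

A **weighting** is a finite family of real functions $\chi_a$ on the buses such that the vector $\chi(i)=(\chi_a(i))_a$ is nonzero for every $i$. It is **normalized** if $\|\chi(i)\|=1$ for all $i$. The **window** $B_a$ is the support of $\chi_a$. Let $X_a=\operatorname{diag}(\chi_a(i)I_m)$, and let $E_a$ consist of the columns of the identity that belong to $B_a$.

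At a point $(s,\tau)$, assign to each window a matrix $Y_a$ as a surrogate for the network. The **mismatch** $\delta$ is the smallest nonnegative number such that
$$\sum_a\|(Y_aX_a-X_aY(s))u\|^2\le\delta^2\sum_a\|X_au\|^2\quad\text{for all }u.\tag{2}$$
No converter model enters (2). We say that **window separation** holds at $(s,\tau)$ if
$$\nu_a:=\underline\sigma\big((Y_a+\tau G(s))E_a\big)>\delta\quad\text{for every }a.\tag{3}$$
The $a$-th inequality involves only the converters in $B_a$. Geometrically, the part of $DW(Y_a+\tau G)$ generated by vectors supported in $B_a$ must lie above the plane $z=\delta^2$.

For the choice $Y_a=Y(s)$, we write $\delta(\chi)$ for the supremum of the mismatch over $\overline{\mathbb C}_+$.

**Lemma 4.1 (Localization).** *If (3) holds, then $Y+\tau G$ is nonsingular at that point. For a normalized weighting, $\underline\sigma(Y+\tau G)\ge\min_a\nu_a-\delta$.*

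*Proof.* Since $X_a$ commutes with $G$,
$$(Y_a+\tau G)X_au=X_a(Y+\tau G)u+(Y_aX_a-X_aY)u.$$
The matrix $T=(\sum_aX_a^2)^{1/2}$ is invertible. Stacking these identities and using the triangle inequality gives
$$\big(\min_a\nu_a\big)\|Tu\|\le\|T(Y+\tau G)u\|+\delta\|Tu\|.$$
Both claims follow, since $T=I$ in the normalized case. $\square$

### 4.2 Single-Bus Windows and DW Shells

On the imaginary axis, the next lemma is a form of the known correspondence between shell separation and scalar multipliers (Zhang et al., 2025; Liu et al., 2026). We also need it in the half-plane.

**Lemma 4.2 (Recovery of the Geometric Conditions).** *Let $Y\succ0$ be constant. Suppose that, at each $\omega\in[0,\infty]$, the gain, phase, $x$-$z$ graph, or DW shell condition holds. Then (3) holds at every point of $\Omega_{\rm ax}$ and $\Omega_{\rm hp}$, with single-bus windows and a common scalar surrogate chosen at that point.*

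*Proof.* Let $\lambda_\pm$ be the extreme eigenvalues of $Y$, and put $c=(\lambda_++\lambda_-)/2$ and $\rho=(\lambda_+-\lambda_-)/2$. Call a matrix $A$ *clear* if no unit vector satisfies both $\Im(u^*Au)=0$ and $\|(A+cI)u\|\le\rho$.

*Step 1: $\tau G(j\omega)$ is clear for $\tau\in[0,1]$.* The zero matrix is clear, so let $\tau>0$. Under the gain condition, $\|(\tau G+cI)u\|>c-\lambda_-=\rho$. Under the phase condition, $W(G)$ lies in the same convex sector as the $W(G_i)$. A real value of $u^*Gu$ is then positive, which gives $\|(\tau G+cI)u\|\ge c>\rho$.

For the other two conditions, let a unit vector $u$ generate the point $(x+jy,z)$ of $DW(A)$. Then
$$q(\tau):=\|(\tau A+cI)u\|^2-\rho^2=\tau^2z+2c\tau x+\lambda_-\lambda_+ .$$
If $q(\tau)\le0$, then $q(\tau')=0$ for some $\tau'\in(0,\tau]$. As $z\ge x^2$, the point $(\tau'x,\tau'^2z)$ lies on the chord joining $(-\lambda_-,\lambda_-^2)$ and $(-\lambda_+,\lambda_+^2)$. Combinations of extreme eigenvectors show that this chord lies in $DW(-Y)$. Thus $(x,z)\in P(-Y/\tau')$, and the shells themselves meet if $y=0$.

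Taking $A=G(j\omega)$ settles the DW shell condition. Taking $A=G_i(j\omega)$ shows that the $x$-$z$ graph condition gives $\underline\sigma(\tau G_i+cI)>\rho$ for all $i$, which also suffices.

*Step 2: $G(s_0)$ is clear for $s_0\in\overline{\mathbb C}_+$.* Otherwise there is a unit $u$ such that $v=-(G(s_0)+cI)u$ satisfies $\|v\|\le\rho$ and $u^*v\in\mathbb R$. A multiple of a Householder reflection or of the identity gives a Hermitian $\Delta$ with $\Delta u=v$ and $\|\Delta\|\le\rho$. Then $Y'=cI+\Delta\succ0$, and $Y'+G(s_0)$ is singular.

However, $Y'+A$ is nonsingular for every clear $A$. By Step 1 and complex conjugation, $Y'+\tau G(j\omega)$ is therefore nonsingular for all $\omega\in\mathbb R\cup\{\infty\}$ and $\tau\in[0,1]$. By the argument principle, $\det(Y'+G)$ has no zero in $\overline{\mathbb C}_+$, a contradiction.

*Step 3: a clear block-diagonal $A$ passes the test.* By fact a), the pairs
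$$(p,y)=\big(\|(A+cI)u\|^2-\rho^2,\ \Im(u^*Au)\big),\qquad\|u\|=1,$$
form a compact convex set. It misses $(-\infty,0]\times\{0\}$, so $\alpha p+2\beta y>0$ on it for some $\alpha\ge0$ and real $\beta$. By compactness we may increase $\alpha$ slightly, and then scale to $\alpha=1$. The inequality becomes
$$\underline\sigma\big(A+(c+j\beta)I\big)>\sqrt{\rho^2+\beta^2}=\|(c+j\beta)I-Y\|.$$
This is (3) when $\chi_a$ is the indicator of bus $a$ and $Y_a=(c+j\beta)I$. $\square$

### 4.3 Decentralized Stability Condition and Its Converse

Slowly varying weights have a small mismatch. We construct them from random partitions, in the manner of Lee and Naor (2005).

**Lemma 4.3 (Small Mismatch).** *Every normalized weighting satisfies*
$$\delta(\chi)\le d\,\max_{i,k}b_{ik}\|\chi(i)-\chi(k)\|.\tag{4}$$
*If the network graph has no $K_h$ minor, $h\ge3$, then for every $D>0$ there is a normalized weighting with windows of electrical diameter at most $D$ and $\delta(\chi)\le2C_0d\log h/D$.*

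*Proof.* Let $\Lambda$ be the maximum in (4). The $i$-th block of $(YX_a-X_aY)u$ is $\sum_{k\sim i}(\chi_a(k)-\chi_a(i))Y_{ik}u_k$. Stacked over $a$, it has norm at most $\Lambda\sum_{k\sim i}\|u_k\|$. The adjacency matrix has norm at most $d$, which proves (4).

Put $r=D/(C_0\log h)$ and take the random partition of fact c). For each partition $\mathcal P$, with probability $\pi_{\mathcal P}>0$, and each part $B\in\mathcal P$, define
$$f_{\mathcal P,B}(i)=\sqrt{\pi_{\mathcal P}}\,\min\{r,\operatorname{dist}(i,B^c)\},$$
where $\operatorname{dist}(i,\varnothing)=\infty$. This function is supported in $B$, and fact c) gives $\|f(i)\|^2\ge r^2/2$.

Fix a line $ik$ and a partition. At most two of the truncated distances differ between $i$ and $k$, each by at most $1/b_{ik}$. Hence $b_{ik}\|f(i)-f(k)\|\le\sqrt2$. For $\chi(i)=f(i)/\|f(i)\|$, fact b) gives $\Lambda\le2/r$. $\square$

**Theorem 4.4 (Decentralized Stability Condition with a Converse).** *Let $G$ be block-diagonal and let (1) hold.*

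1) ***Sufficiency.*** *The system $G\#H$ is stable if (3) holds at every point of $\Omega_{\rm ax}$, or at every point of $\Omega_{\rm hp}$. The weights and surrogates may vary from point to point.*

2) ***Earlier conditions.*** *Suppose that $H\succ0$ is constant and that, at each $\omega\in[0,\infty]$, the gain, phase, $x$-$z$ graph, or DW shell condition holds. Then both tests in 1) are passed with single-bus windows.*

3) ***Converse.*** *Fix a weighting and take $Y_a=Y$. Every system with $\eta>\delta(\chi)$ satisfies (3) on $\Omega_{\rm hp}$.*

4) ***Size-independent windows.*** *Suppose that the network graph has no $K_h$ minor, $h\ge3$. For each $D>0$ there is a weighting, depending only on the network and $D$, with windows of electrical diameter at most $D$, such that for every $G$*
$$0\le\eta_{\rm loc}-\eta\le\delta(\chi)\le\frac{2C_0\,d\log h}{D},\qquad\eta_{\rm loc}:=\min_a\min_{s\in\overline{\mathbb C}_+}\underline\sigma\big((Y+G)(s)E_a\big).$$
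*In particular, every stable system is certified once $D>2C_0d\log h/\eta$.*

*Proof.* Part 1 follows from Lemma 4.1 and Section 3. Part 2 is Lemma 4.2. Restricting a matrix to some of its columns cannot decrease $\underline\sigma$. Hence $\nu_a\ge\eta$ on $\Omega_{\rm hp}$ when $Y_a=Y$, which proves Part 3 and $\eta_{\rm loc}\ge\eta$. For the rest of Part 4, apply Lemma 4.1 to the normalized weighting of Lemma 4.3. $\square$

Radial networks correspond to $h=3$, planar networks to $h=5$, and an arbitrary network with $N\ge2$ to $h=N+1$. The converse concerns stability itself. It therefore includes systems that lose stability at an intermediate value of $\tau$, which no argument based on that homotopy can certify.

The half-plane test does not require a two-dimensional sweep. By the maximum principle, it suffices that each $(Y+G)E_a$ has a stable left inverse of $\mathcal H_\infty$ norm below $1/\delta(\chi)$. This is a local model-matching problem. It is solvable whenever $\eta>\delta(\chi)$, because $E_a^\top(Y+G)^{-1}$ is a solution.

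### 4.4 Limits of Local Certification

In this subsection $N\ge2$ and $Y=L\otimes I_m$, where $L$ is constant, real symmetric, positive definite, and has a connected graph. Fix a family $\mathcal W$ of sets covering the buses. Call $f\in\mathbb R^N$ **local** if it is supported in a member of $\mathcal W$.

A **local test** specifies, for each $B\in\mathcal W$, a set of admissible tuples $(G_i)_{i\in B}$ of stable transfer matrices. These sets are fixed in advance and may depend arbitrarily on the entire network. The test accepts $G$ if all its tuples are admissible, and it is **valid** if it accepts only stable systems. Define
$$\eta^\star=\inf\{t\ge0:\text{some valid local test accepts every }G\text{ with }\eta>t\},$$
$$\delta^\star=\inf\{\delta(\chi):\text{every }\chi_a\text{ is local}\}.$$
Theorem 4.4 gives $\eta^\star\le\delta^\star$. The number $\delta^\star$ does not depend on $m$. It can be found by bisection, since (2) is a linear matrix inequality in the matrices $\sum\chi_a\chi_a^\top$ collected over each member of $\mathcal W$.

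Our lower bounds use indistinguishable systems, a standard device formulated for stability certificates by Peng and Liu (2026).

**Lemma 4.5 (Indistinguishable Systems).** *Let $G^0$ and $G^B$, $B\in\mathcal W$, be constant real block-diagonal matrices with $G^B_i=G^0_i$ for $i\in B$. If $Y+G^0$ is singular and $\underline\sigma(Y+G^B)\ge\theta$ for all $B$, then $\eta^\star\ge\theta$.*

*Proof.* Add $\varepsilon\frac{s-1}{s+1}I$ to all these matrices. For small $\varepsilon>0$, the system obtained from $G^0$ is well posed and has a pole at $s=1$. A valid test rejects it on some $B$. It then also rejects the system obtained from $G^B$, whose margin is at least $\theta-\varepsilon$. Let $\varepsilon\to0$. $\square$

The second part of the next lemma is the scaling of the augmented least-squares matrix due to Björck (1967).

**Lemma 4.6 (Pinning and Augmentation).** *Let $\theta>0$, and let all matrices be real.*

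*i) Let $Q$ be an orthogonal projection with $\|(I-Q)Av\|\ge\theta\|v\|$ on $\ker Q$. Then $\liminf_{R\to\infty}\underline\sigma(A+RQ)\ge\theta$.*

*ii) If $\|Zv\|\ge\sqrt2\,\theta\|v\|$ for all $v$, then $\underline\sigma\begin{bmatrix}0&Z^\top\\ Z&-\theta I\end{bmatrix}\ge\theta$.*

*Proof.* i) Suppose that unit vectors satisfy $\|(A+RQ)v_R\|\le\theta'<\theta$ along a sequence $R\to\infty$. Then $Qv_R\to0$. A limit point is a unit vector $v\in\ker Q$ with $\|(I-Q)Av\|\le\theta'$, a contradiction.

ii) The matrix is symmetric. Let $(v,w)$ be an eigenvector with eigenvalue $\lambda$. If $v=0$, then $\lambda=-\theta$. Otherwise $Z^\top Zv=\lambda(\lambda+\theta)v$, so $\lambda(\lambda+\theta)\ge2\theta^2$. Thus $\lambda\ge\theta$ or $\lambda\le-2\theta$. $\square$

**Lemma 4.7 (Duality).** *If $0<t<\delta^\star$, there are nonzero vectors $u_1,\dots,u_N\in\mathbb R^N$ such that every local $f$ satisfies*
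$$\sum_i\Big\|\sum_kL_{ik}(f_k-f_i)u_k\Big\|^2\ge t^2\sum_if_i^2\|u_i\|^2.\tag{5}$$

*Proof.* Put $F=\operatorname{diag}(f)$ and $\Phi(f)=(LF-FL)^\top(LF-FL)-t^2F^2$. Let $\mathcal K$ be the convex hull of the matrices $\Phi(f)$ over local unit vectors $f$. It is compact.

Suppose that $\mathcal K$ contains a negative semidefinite matrix. Then $\sum_a\Phi(\chi_a)\preceq0$ for some local $\chi_a$, not all zero. The $k$-th diagonal entry gives
$$\sum_iL_{ik}^2\|\chi(k)-\chi(i)\|^2\le t^2\|\chi(k)\|^2 .$$
If $\chi$ vanished at one bus, it would vanish at its neighbors and hence everywhere. So $\chi$ is a weighting with $\delta(\chi)\le t$, contradicting $t<\delta^\star$.

Strict separation of $\mathcal K$ from the negative semidefinite cone gives $S\succeq0$ with $\operatorname{tr}(SK)>0$ for all $K\in\mathcal K$. By compactness we may take $S\succ0$. Write $S_{ik}=u_i^\top u_k$. Then $\operatorname{tr}(S\Phi(f))\ge0$ is (5). $\square$

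**Theorem 4.8 (Comparison with All Local Tests).** *For every $L$ and $\mathcal W$ as above, $\eta^\star\le\delta^\star$, and:*

1) *$\eta^\star\ge\delta^\star/\sqrt2$ if $m\ge2N$;*

2) *$\eta^\star\ge\delta^\star/\sqrt{2d}$ if $m\ge2d^2$;*

3) *$\eta^\star\ge(\delta^\star)^2/(16\kappa)$ for every $m\ge1$ if $L$ has nonpositive off-diagonal entries, where $\kappa$ is the spectral norm of $b=(b_{ik})$.*

*Proof.* Assume $\delta^\star>0$, fix $0<t<\delta^\star$, and take $u$ from Lemma 4.7. It suffices to prove each lower bound with $t$ in place of $\delta^\star$.

*Part 1.* We show that (5), with nonzero $u_i\in\mathbb R^n$ and $m\ge2n$, implies $\eta^\star\ge\theta:=t/\sqrt2$. Choose real matrices $A_i$ with $A_iu_i=-\sum_kL_{ik}u_k$, and put $M=L\otimes I_n+\operatorname{diag}(A_i)$. Then $Mu=0$.

Let $Q_B$ be block-diagonal, with $i$-th block the orthogonal projection onto $u_i^\perp$ for $i\in B$, and $I_n$ otherwise. Its kernel consists of the vectors $v=(f_iu_i)_i$ with $f$ supported in $B$. For these,
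$$(Mv)_i=\sum_kL_{ik}(f_k-f_i)u_k,$$
so (5) gives $\|Mv\|\ge t\|v\|$ when $B\in\mathcal W$. Define
$$G_i^B=\begin{bmatrix}A_i&-\theta I_n\\ R\,(Q_B)_i&A_i^\top\end{bmatrix}\oplus RI_{m-2n},$$
and define $G^0$ by the same formula with $B$ replaced by the set of all buses. Then $G^B$ and $G^0$ agree on $B$. After permuting rows and columns, $Y+G^B$ becomes
$$\begin{bmatrix}RQ_B&M^\top\\ M&-\theta I\end{bmatrix}\oplus\big((L+RI)\otimes I_{m-2n}\big).$$
For $G^0$, the first summand annihilates $(u,0)$. For $B\in\mathcal W$, its compression to $\ker(Q_B\oplus0)$ has the form in Lemma 4.6 ii), with $Z$ the restriction of $M$ to $\ker Q_B$. Lemma 4.6 therefore gives $\liminf_{R\to\infty}\underline\sigma(Y+G^B)\ge\theta$. Since $\mathcal W$ is finite, Lemma 4.5 gives $\eta^\star\ge\theta$. Taking $n=N$ proves Part 1.

*Part 2.* Color the buses so that distinct buses with a common neighbor have different colors. A greedy coloring uses at most $d(d-1)+1\le d^2$ colors. Replace $u_k$ by $\|u_k\|$ times the coordinate vector of its color. For each $i$, the nonzero terms of the inner sum in (5) are now orthogonal. By Cauchy–Schwarz, the new left side is at least $1/d$ times the old one. Apply the argument of Part 1 with $n=d^2$ and $t/\sqrt d$.

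*Part 3.* Put $x_i=\|u_i\|$ and $y=x+bx/\kappa$, so that $y$ is positive. Let $V=\operatorname{diag}(-(Ly)_i/y_i)$. Then $(L+V)y=0$. Writing $\circ$ for the entrywise product, expansion gives
$$(y\circ f)^\top(L+V)(y\circ f)=\sum_{i<k}b_{ik}y_iy_k(f_i-f_k)^2=:\mathcal E(f).$$
For local $f$, let $w_i=\sum_kb_{ik}x_k|f_i-f_k|$. By (5), $\|w\|\ge t\|x\circ f\|$. By Cauchy–Schwarz,
$$\|w\|^2\le\sum_{i<k}b_{ik}\big[(bx)_ix_k+(bx)_kx_i\big](f_i-f_k)^2\le\kappa\,\mathcal E(f).$$

The weighting by indicators of single buses has mismatch at most $2\kappa$, by the triangle inequality. Hence $t\le2\kappa$. Using $|f_i|\le|f_k|+|f_i-f_k|$, we obtain
$$\|y\circ f\|\le2\|x\circ f\|+\frac{\|w\|}{\kappa}\le\frac{4\|w\|}{t}.$$
Therefore $\mathcal E(f)\ge t^2\|y\circ f\|^2/(16\kappa)$. Every principal submatrix of $L+V$ indexed by a member of $\mathcal W$ thus has smallest eigenvalue at least $t^2/(16\kappa)$.

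Take $G^0=V\otimes I_m$, and obtain $G^B$ by adding $RI_m$ at each bus outside $B$. Lemmas 4.6 i) and 4.5 finish the proof. $\square$

Part 1 applies to any local criterion that is valid for all block sizes. Its guarantee, taken uniformly in $m$, cannot improve on ours by more than $\sqrt2$ on any of these networks. For $m=2$, Part 3 shows that on Laplacian networks with bounded $\kappa$, the window test has vanishing conservatism whenever some local test has. The next result gives the sharp worst-case order for every $m$.

**Theorem 4.9 (Optimal Window Diameter).** *Let $h\ge5$, $D>0$, and $m\ge1$. There is a connected graph of maximum degree three with no $K_h$ minor, planar if $h=5$, with the following property. If $L$ is the identity plus its unit-weight Laplacian and $\mathcal W$ consists of all sets of diameter at most $D$, then*
$$\eta^\star\ge\frac{1}{16+20D/\log h}.$$

*Proof.* Put $g=\max\{3,\lfloor\log h\rfloor-1\}$, so that $g-1\ge\frac25\log h$. Take a connected 3-regular graph $\Gamma_0$ of girth at least $g$ with fewer than $h$ vertices. Use $K_4$ for $h<32$ and fact d) otherwise.

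Let $\ell$ be the smallest even integer exceeding $D/(g-1)$. Form $\Gamma_1$ by replacing each edge of $\Gamma_0$ with a path of length $\ell$. Form the network by inserting a midpoint in each edge of $\Gamma_1$. Subdivision preserves planarity and creates no $K_h$ minor.

*Local energy bound.* Fix $B\in\mathcal W$. The vertices of $\Gamma_0$ in $B$ have pairwise $\Gamma_0$-distances below $(g-1)/2$, so they induce a forest. Let $f$ be a function on the vertices of $\Gamma_1$ supported in $B$. Write $\mathcal E$ for the sum of its squared differences along the edges of $\Gamma_1$, and $\Sigma$ for the sum of $f_v^2$ over the vertices of $\Gamma_0$. Fact e) and Cauchy–Schwarz give
$$(3-2\sqrt2)\,\Sigma\le\sum_{vw\in E(\Gamma_0)}(f_v-f_w)^2\le\ell\,\mathcal E,$$
so $\Sigma\le6\ell\mathcal E$.

Split each path into two halves. A vertex $p$ on a half that starts at a vertex $v$ of $\Gamma_0$ satisfies $f_p^2\le2f_v^2+\ell\mathcal E'$, where $\mathcal E'$ is the energy of that half. Summing gives
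$$\|f\|^2\le(1+3\ell)\Sigma+\tfrac12\ell^2\mathcal E\le32\ell^2\mathcal E.\tag{6}$$

*The converters.* Put $\theta=1/(8\ell)$. Choose a diagonal $V$ so that $L+V$ has diagonal entries $0$ on the vertices of $\Gamma_1$ and $-\theta$ on the midpoints. Then
$$L+V=\begin{bmatrix}0&Z^\top\\ Z&-\theta I\end{bmatrix},\qquad(Zf)_{vw}=-(f_v+f_w).$$
As $\ell$ is even, $\Gamma_1$ is bipartite. The alternating sign vector lies in $\ker Z$, so $L+V$ is singular. Changing signs on one side of the bipartition turns $\|Zf\|^2$ into $\mathcal E$. Thus (6) gives $\|Zf\|\ge\sqrt2\,\theta\|f\|$ for $f$ supported in $B$.

Take $G^0=V\otimes I_m$, and obtain $G^B$ by adding $RI_m$ at the vertices of $\Gamma_1$ outside $B$. Lemmas 4.6 and 4.5 give $\eta^\star\ge\theta$. Finally, $\ell\le2+D/(g-1)$ gives $8\ell\le16+20D/\log h$. $\square$

Consequently, for $\eta\le1/32$, local tests need diameter at least $\log h/(40\eta)$ to certify all systems of margin at least $\eta$ on all such networks. This matches Theorem 4.4 at $d=3$ up to an absolute constant.

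These lower bounds range over all stable converter models. They do not cover restricted device classes, or procedures in which windows exchange model-dependent data such as a negotiated multiplier.

## 5. Application to a Ring of Converters

We give an analytic example in which the improvement is strict. Consider a ring of $N\ge8$ buses with unit lines and a unit connection from each bus to an infinite bus. Then $Y=L\otimes I_2$, where $L$ has diagonal entries $3$ and entries $-1$ between neighbors. Each bus carries one of two idealized converters,
$$G_{\rm F}(s)=-\frac{1.2\,s}{s^2+s+1}I_2,\qquad G_{\rm M}(s)=2I_2 .$$
Type F weakens the grid around $\omega=1$, and type M supports the voltage. Suppose that type F is present and that no two F units are adjacent.

### 5.1 Conditions with a Common Multiplier

We have $\underline\sigma(Y)=1$ and $G_{\rm F}(j)=-1.2I_2$. At $\omega=1$, the gain and phase conditions fail, and the $x$-$z$ graphs and DW shells meet at $\tau=1/1.2$.

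More generally, no valid certificate that depends only on the network and the set of converter models can accept this system. This includes the common full multipliers of Liu et al. (2026). To see this, place seven F units consecutively and M units elsewhere. Let $V_\gamma$ be diagonal with entries $-1.2\gamma$ at F buses and $2$ at M buses. Then $L+V_0\succ0$, while $L+V_1$ has a principal submatrix with eigenvalue $1.8-2\cos(\pi/8)<0$.

Hence $L+V_\gamma$ is singular for some $\gamma\in(0,1)$. The equation $s/(s^2+s+1)=\gamma$ has roots with positive real part, so this arrangement of the same two models is unstable.

### 5.2 Window Separation

Return to an arrangement with no adjacent F units, and define $V_1$ for it in the same way. Since $|s/(s^2+s+1)|\le1$ on $\overline{\mathbb C}_+$, the Hermitian part of $Y+G(s)$ is at least $(L+V_1)\otimes I_2$.

Let $x$ equal $1$ at F buses and $1/2$ at M buses. Then $(L+V_1)x\ge0.8x$ entrywise. The off-diagonal entries of $L+V_1$ are nonpositive, so the Perron–Frobenius theorem gives $L+V_1\succeq0.8I$. Thus $\eta\ge0.8$.

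Use windows of seven consecutive buses, with $\chi_a(a+k)=\frac12\sin(k\pi/8)$ for $k=1,\dots,7$ and indices modulo $N$. This weighting is normalized, and $\|\chi(i)-\chi(i+1)\|=2\sin(\pi/16)$. By (4),
$$\delta(\chi)\le4\sin(\pi/16)<0.79 .$$
By Theorem 4.4, one fixed test on seven-bus windows certifies every such arrangement, for every $N\ge8$.

## 6. Conclusions

Window separation contains the decentralized gain, phase, and $x$-$z$ graph conditions, and applies to any network whose admittance and impedance are proper and stable. On bounded-degree networks excluding a fixed minor, it certifies every stable system using a window diameter determined by the margin and independent of the number of buses. Among tests with fixed local rules, this diameter has the optimal order at degree three. On each connected constant Kronecker network, the required margin is within $\sqrt2$ of optimal when the devices have enough channels. We have not proved a constant-factor comparison on every individual network for $m=2$. That question and an evaluation on detailed converter models remain open.
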